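# Constant-factor optimal index policies for multitask jobs in the M/G/1 queue

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gittins index policy minimizes the mean delay in a preemptive M/G/1 queue with multistage jobs, whose sequence of stages the scheduler cannot influence. We consider multitask jobs, which consist of tasks of unknown size with arbitrary precedence constraints. The scheduler must then choose a task as well as a job, and the index theorem does not apply.

We prove that the two choices can be separated at the cost of a universal factor. For every joint distribution of the task sizes and every load $\rho<1$, there exist a randomized rule for sequencing the tasks, which never looks at the queue, and an index rule for choosing the job, whose mean delay together is at most $7$ times the optimum. For independent task sizes we give an explicit policy that is within a larger universal factor of the optimum. It does not depend on the arrival rate, and it uses the distributions only through their mean residual lives. Both constructions may switch between unfinished tasks of the same job, and this is necessary. With independent task sizes, serving the tasks of each job one at a time loses a worst-case factor $\Theta(\Lambda/\log\Lambda)$ as $\rho\to1$, where $\Lambda=\log\frac1{1-\rho}$.

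## 1 Introduction

Consider a single server that receives jobs from a Poisson stream of rate $\lambda$. The job sizes are independent copies of a random variable $S$, and the load $\rho=\lambda E[S]$ is less than $1$. Service can be preempted at no cost. The scheduler knows the distributions, but it learns about a particular size only by serving the job. Let $N^\pi$ be the mean number of jobs under policy $\pi$, that is, $\lambda$ times the mean delay. Let $N^*$ be its infimum over all nonanticipating policies. Throughout,
$$\Lambda=\log\frac1{1-\rho}.$$

Suppose that the only decision is which job to serve. Then the optimum is attained by the Gittins index policy, which rates each job by its own state and serves the best one [9, 17].

### 1.1 Multistage and multitask jobs

A *multistage job* passes through stages that the scheduler can observe but cannot choose. Scully et al. [18] computed its index by composing single-job profit (SJP) functions. For a job with two consecutive stages A and B, Aalto [1] found the direct recursion
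$$G_{\rm AB}({\rm A},a)=\sup_{\Delta\ge0}\frac{P\{S_{\rm B}\le\Delta\}}{1/G_{\rm A}(a)+E[\min\{S_{\rm B},\Delta\}]},\tag{1}$$
where $a$ is the attained service and $G_{\rm A}$ is the index of stage A alone. He proved it for monotone hazard rates. Aalto and Scully [2] then established the recursion for general sequential multistage jobs.

In a *multitask job* [15], the parts are only partially ordered. Serving a task gives information about the remaining size of the job, and the value of that information depends on what else is waiting. A general policy may therefore use the whole queue to decide which task to serve. The problem is a bandit superprocess with arrivals, and superprocesses have optimal index policies only under restrictive conditions [20].

### 1.2 Our contribution and the structure of the paper

A *sequencing rule* serves the tasks of a job using only the history of that job and its own random numbers. Once such a rule is fixed, the only remaining decision is which job to serve, as with multistage jobs. This leads to the following question.

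- Can multitask jobs be reduced to multistage jobs in this way, with a loss that is bounded over all precedence constraints, distributions and loads?

The answer is yes. Theorem 1 shows that, even for dependent task sizes, some sequencing rule and some index policy achieve
$$N^\pi\le4N^*+3\Lambda\le7N^*.\tag{2}$$
This is an existence result. The rule may depend on the load and on all the distributions.

For independent task sizes, Theorem 2 gives an explicit policy with $N^\pi\le731N^*$. It sets a task aside when its expected remaining size reaches a random threshold. It ranks jobs by the largest expected remaining size they have had, rounded to a power of two. The constant shows that the loss is uniformly bounded, and it is not meant as a practical estimate.

Two further results concern independent task sizes. Theorem 3 shows that the sequential jobs of (1) do not suffice for the reduction, since their worst-case loss is $\Theta(\Lambda/\log\Lambda)$. Theorem 4 shows that, for fixed job classes with bounded mean residual lives, our explicit sequencing rule loses nothing in heavy traffic when the jobs are ranked optimally.

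The main tool is a lower bound for fully adaptive policies. Whatever the scheduler does, the jobs that arrived in the last $s$ time units hold at least the workload of a queue started empty $s$ time units ago. We turn this fact into a constraint on a single job and match it with a priority queue.

Section 2 formulates the problem, and Section 3 derives the lower bound. Sections 4 and 5 treat dependent and independent task sizes. Section 6 contains two special cases, and Section 7 concludes. The theorems are proved in Appendices A–C.

### 1.3 Related work

Scully, Blelloch, Harchol-Balter and Scheller-Wolf [15] posed the multitask problem and solved a special class of instances based on Pareto task sizes. Without arrivals, constant factors are attainable even when the distributions are unknown [8]. With arrivals, the best general guarantee that we know comes from ignoring the tasks. Randomized multilevel feedback is within a factor $O(\Lambda)$ of Shortest-Remaining-Processing-Time (SRPT) as $\rho\to1$, provided that $S$ has a finite moment of order greater than two [3]. Our guarantees are independent of the load and need only a finite mean.

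The loss from fixing local decisions in advance is called the *commitment gap*. It has been bounded for one-shot selection problems [5, 6]. Theorem 1 bounds it for a queue. Deriving a local policy from a global one is familiar from budgeted learning [10].

The job index of Theorem 2 is a rounded multitask version of M-SERPT, which is a $5$-approximation for single-stage jobs [19]. That paper also uses the bound $N^*\ge\Lambda$ to absorb residence times, as we do. Counting jobs by summing work over size scales follows Scully, Grosof and Harchol-Balter [16]. The benefit of demoting a few large jobs, which underlies Section 6, is studied in [14] for jobs with size predictions.

## 2 Optimal scheduling problem for multitask jobs

There are finitely many job classes, and each arrival belongs to each class with a fixed probability. A class specifies tasks $1,\dots,n$, a strict partial order $\prec$, and a joint distribution of positive task sizes $S_1,\dots,S_n$. Tasks are numbered so that $i\prec j$ implies $i<j$. The size of a job is $S=\sum_iS_i$. Different jobs are independent of each other and of the arrival process.

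A task is *available* if it is unfinished and all its predecessors are finished. The server divides its unit capacity among the available tasks. A job leaves when all its tasks are finished.

The scheduler observes arrival times, classes and task completions, and it may use an independent random seed. Policies are measurable and *nonanticipating*. This means that the schedule up to a given time does not change if we alter later arrivals, or replace the sizes of unfinished tasks by other values exceeding their attained service. The system starts empty, and
$$N^\pi=\liminf_{t\to\infty}N^\pi_t,\qquad N^\pi_t=\frac1tE\big[\text{total delay of the jobs arriving in }[0,t]\big].\tag{3}$$

Processor sharing shows that $N^*<\infty$. SRPT minimizes the number of jobs at all times, and its mean delay is at least $\Lambda E[S]/\rho$ by [21, Theorem 5.8]; see also [19, Proposition 4.10]. It suffices to know this for bounded sizes with a density, since reducing the sizes cannot increase the mean delay under SRPT. Hence
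$$N^*\ge\Lambda.\tag{4}$$

A *sequencing rule* $\sigma$ is a nonanticipating way to serve a single job at unit rate, using its class and a random seed. A policy *follows* $\sigma$ if it divides the service of each job among the tasks according to $\sigma$, with independent seeds for different jobs. Let $N(\sigma)$ be the infimum of $N^\pi$ over these policies. The Gittins policy attains $N(\sigma)$ under the conditions of [17], but we do not use this fact.

For a given rule, let $\mathcal F_a$ be generated by the class, the seed and the task completions during the first $a$ units of service. This filtration is right-continuous, being the history of a point process. All our stopping times refer to it and satisfy $\tau\le S$. Define
$$\nu(\tau)=\lambda P\{\tau<S\},\qquad\delta(\tau)=1-\lambda E[\tau]=1-\rho+\lambda E[S-\tau].\tag{5}$$
If every job were stopped at $\tau$, then $\nu(\tau)$ would be the rate of unfinished jobs and $\delta(\tau)$ the unused capacity.

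Let $0=\tau_0\le\tau_1\le\cdots$ be stopping times such that, almost surely, $\tau_j=S$ for large $j$. A job whose attained service lies in $[\tau_{j-1},\tau_j)$ is at *level* $j$. The *level policy* follows $\sigma$ and serves the earliest arrival on the lowest occupied level. It is an index policy, since the level of a job depends only on its own history. We write
$$\nu_j=\nu(\tau_j),\quad\delta_j=\delta(\tau_j),\quad v_j=\tfrac\lambda2E[\tau_j^2],\quad\ell_j=\lambda E[\tau_j;\tau_j<S].$$

**Lemma 1.** *Every level policy $\pi$ satisfies*
$$N^\pi\le\Lambda+\sum_{j\ge1}\frac{(\nu_{j-1}-\nu_j)v_j+(\delta_{j-1}-\delta_j)\ell_j}{\delta_{j-1}\delta_j}.\tag{6}$$

**Proof.** We use the classical tagged-job argument for priority queues. Tag a job of size $S$ that finishes at level $j$. The work on levels $1,\dots,j$ is the workload of an M/G/1 queue with job sizes $\tau_j$. The tagged job therefore finds on average at most $v_j/\delta_j$ of such work.

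Its delay consists of this work, its own size, and the first $\tau_{j-1}$ units of each job that arrives during its stay. By the formula for the mean busy period, its mean delay is at most $(v_j/\delta_j+S)/\delta_{j-1}$.

Jobs that finish at level $j$ arrive at rate $\nu_{j-1}-\nu_j$, which gives the terms containing $v_j$. Since $\delta_0=1$, the terms containing $S$ add up to
$$\rho+\sum_{j\ge1}\lambda E[S;\tau_j<S]\Big(\frac1{\delta_j}-\frac1{\delta_{j-1}}\Big).$$
Here $\lambda E[S;\tau_j<S]=\ell_j+\delta_j-1+\rho$. The claim follows because
$$\sum_{j\ge1}(\delta_j-1+\rho)\Big(\frac1{\delta_j}-\frac1{\delta_{j-1}}\Big)\le\int_{1-\rho}^1\frac{y-1+\rho}{y^2}\,dy=\Lambda-\rho.\qquad\square$$

## 3 Transient workload approach to the scheduling problem

Let $W(s)$ be the workload at time $s$ of the work-conserving queue started empty. Its mean is governed by the function
$$d(\theta)=1-\frac\lambda\theta E[1-e^{-\theta S}]=1-\rho+\lambda E\int_0^S(1-e^{-\theta a})\,da.\tag{7}$$
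This function is continuous and strictly increasing, from $d(0+)=1-\rho$ to $d(\infty)=1$.

For $y\in[1-\rho,1]$, define $\theta(y)\in(0,\infty]$ by $d(\theta(y))=\min\{2y,1\}$. Put $b(y)=1/\theta(y)$ and
$$g(y)=\lambda E\int_0^S(S-a)e^{-\theta(y)a}\,da=b(y)\big(d(\theta(y))-1+\rho\big)\le2y\,b(y).\tag{8}$$
The second equality is an integration by parts. Both $b$ and $g$ are nonincreasing, and they vanish for $y\ge1/2$.

**Lemma 2.** *Let $\pi$ be any policy with $N_t^\pi<\infty$. There are a sequencing rule and stopping times $\tau(s)$, $s\ge0$, such that*
$$\int_0^\infty\nu(\tau(s))\,ds=N^\pi_t\tag{9}$$
*and, for every $s_0\ge0$,*
$$\int_0^{s_0}\lambda E[S-\tau(s)]\,ds\ge\Big(1-\frac{s_0}t\Big)E[W(s_0)].\tag{10}$$

**Proof.** The rule simulates $\pi$. Its seed consists of a uniform time in $[0,t]$, a seed for $\pi$, and an independent copy of the whole input of the queue. Insert the real job into this fictitious input at the uniform time, and run $\pi$. Serve the tasks of the real job as $\pi$ does, with time measured by the attained service of that job.

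The simulation uses only what has already been observed about the real job, so this is a sequencing rule. For the same reason, the service $\tau(s)$ that the job receives during its first $s$ time units in the simulation is a stopping time.

By the Mecke formula for Poisson processes [13, Theorem 4.1], an expected sum over the jobs arriving in $[0,t]$ equals $\lambda t$ times the expectation for the inserted job. The delay of that job is $\int_0^\infty1\{\tau(s)<S\}\,ds$, which gives (9).

Inequality (10) is trivial if $s_0>t$. Otherwise, let $t'\in[s_0,t]$ and consider the jobs that arrive in $(t'-s_0,t']$. Their remaining work at time $t'$ is at least the workload of a work-conserving queue that receives only these jobs. Its mean is thus at least $E[W(s_0)]$.

Now integrate over $t'$. Only jobs arriving in $[0,t]$ contribute, each during at most the first $s_0$ time units of its stay. Hence
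$$t\int_0^{s_0}\lambda E[S-\tau(s)]\,ds\ge(t-s_0)E[W(s_0)].\qquad\square$$

**Lemma 3.** *For every $\varepsilon>0$ there is a sequencing rule with the following property. If numbers $c_j\ge0$ and $y_j\in[1-\rho,1]$ satisfy*
$$\nu(\tau)\ge\sum_{j\ge1}c_j\big(\delta(\tau)-y_j\big)^+\tag{11}$$
*for all stopping times $\tau$ of this rule, then $\sum_jc_jb(y_j)\le(2+\varepsilon)N^*$.*

**Proof.** Take the rule of Lemma 2, with $\pi$ and $t$ to be chosen. Let $1-\rho\le y<1/2$ and $\theta=\theta(y)$. Let $\xi$ be an independent exponential time with rate $\kappa=\theta d(\theta)=2y\theta$.

The cumulative idle time of the work-conserving queue is the running supremum of elapsed time minus arrived work. The latter is a spectrally negative Lévy process with Laplace exponent $\theta\mapsto\theta d(\theta)$. Its supremum up to $\xi$ is therefore exponential with rate $\theta$ [4, Chapter VII, Corollary 2]. The mean idle time up to $s$ is $E[W(s)]+(1-\rho)s$, so
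$$E[W(\xi)+(1-\rho)\xi]=b(y).$$

Average (10) over $s_0=\xi$, and use $E[W(s)]\le\rho s$ in the error term. This gives
$$\int_0^\infty\big(\delta(\tau(s))-y\big)^+ds\ge E\int_0^\xi\big(\delta(\tau(s))-y\big)\,ds\ge b(y)-\frac y\kappa-\frac{2\rho}{\kappa^2t}\ge\frac{b(y)}2\Big(1-\frac{t_0}t\Big).$$
Here $t_0=\sup_yb(y)/y^2$ is finite and does not depend on $\pi$ or $t$. The resulting bound also holds for $y\ge1/2$, where $b(y)=0$.

Apply (11) to $\tau(s)$ and integrate over $s$. By (9),
$$N^\pi_t\ge\frac12\Big(1-\frac{t_0}t\Big)\sum_jc_jb(y_j).$$
It remains to choose $\pi$ nearly optimal, and then a large $t$ with $N_t^\pi$ close to $N^\pi$. $\square$

## 4 Index policy for the case of dependent tasks

In this section the joint distribution of the task sizes is arbitrary. Fix a sequencing rule. For $r>0$, consider the cost
$$\Gamma_r(\tau)=E[\tau]+rP\{\tau<S\}.$$
Minimizing $\Gamma_r$ is the SJP problem of [18] with reward $r$. We use its solutions as level boundaries. Fix $r_1>0$ and $\beta>1$, and put
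$$r_j=\beta^{j-1}r_1,\qquad c_j=\frac1{r_j}-\frac1{r_{j+1}}.$$

**Lemma 4.** *There are stopping times $\tau_1\le\tau_2\le\cdots$ such that $\tau_j$ minimizes $\Gamma_{r_j}$. They have the following properties:*

(i) *almost surely, $\tau_j=S$ for large $j$;*

(ii) *for $j\ge2$,*
$$\frac{\delta_{j-1}-\delta_j}{r_j}\le\nu_{j-1}-\nu_j\le\beta\,\frac{\delta_{j-1}-\delta_j}{r_j};$$

(iii) *every stopping time satisfies (11) with $y_j=\delta_j$.*

**Proof.** For any two stopping times,
$$\Gamma_r(\tau\wedge\tau')+\Gamma_r(\tau\vee\tau')=\Gamma_r(\tau)+\Gamma_r(\tau').\tag{12}$$
Choose $\tau^{(l)}$ with cost within $2^{-l}$ of the infimum. By (12), the cost of $\tau^{(l)}\wedge\dots\wedge\tau^{(l')}$ is within $2^{1-l}$ of the infimum. By Fatou's lemma, $\Gamma_r$ is lower semicontinuous under almost sure convergence. Hence $\liminf_l\tau^{(l)}$ is a minimizer.

Let $\tau$ minimize $\Gamma_r$ and let $\tau'$ minimize $\Gamma_{r'}$, where $r<r'$. We have $\Gamma_r(\tau\wedge\tau')\ge\Gamma_r(\tau)$. The same inequality holds for $r'$, because $P\{\tau\wedge\tau'<S\}\ge P\{\tau<S\}$. By (12), $\tau\vee\tau'$ also minimizes $\Gamma_{r'}$. Thus the minimizers can be chosen in increasing order.

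The optimality of $\tau_j$ reads
$$r_j\big(\nu(\tau)-\nu_j\big)\ge\delta(\tau)-\delta_j\quad\text{for all }\tau.\tag{13}$$
Taking $\tau=S$ gives $\nu_j\le\rho/r_j$, which proves (i). Comparing $\tau_{j-1}$ and $\tau_j$ with each other proves (ii).

For (iii), let $j\ge1$ be the first index with $\delta_j<\delta(\tau)$. If there is none, there is nothing to prove. By (13) and (ii),
$$\nu(\tau)\ge\frac{\delta(\tau)-\delta_j}{r_j}+\sum_{i\ge j}\frac{\delta_i-\delta_{i+1}}{r_{i+1}}=\sum_{i\ge j}c_i\big(\delta(\tau)-\delta_i\big).\qquad\square$$

The next lemma bounds the second moments in (6) in terms of the distribution of $S$ alone. The argument is a comparison with a random deadline, as in randomized ski rental [12].

**Lemma 5.** *For the stopping times of Lemma 4 and every $y\in[1-\rho,1]$,*
$$v_j+r_j\ell_j\le g(y)+r_j(2y-1+\rho).\tag{14}$$

**Proof.** Fix $a,h\ge0$. Compare $\tau_j$ with the stopping time that equals $\tau_j$ on $\{\tau_j\le a\}$ and $\min\{S,a+h\}$ on $\{\tau_j>a\}$. By optimality, and since $\{\tau_j>a\}\subset\{S>a\}$,
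$$E\big[\tau_j-a+r_j1\{\tau_j<S\};\,\tau_j>a\big]\le E\big[\min\{S-a,h\}+r_j1\{S-a>h\};\,S>a\big].$$
Average over an exponential $h$ with rate $\theta=\theta(y)$, taking $h=0$ if $\theta=\infty$. The right-hand side becomes
$$(b(y)+r_j)\,E[1-e^{-\theta(S-a)};S>a].$$
Integrating over $a$ and multiplying by $\lambda$, we obtain
$$v_j+r_j\ell_j\le(b(y)+r_j)\big(d(\theta)-1+\rho\big).$$
Now use (8) and $d(\theta)\le2y$. $\square$

**Theorem 1.** *For arbitrary precedence constraints, arbitrary joint distributions of the task sizes and any $\rho<1$, there exist a sequencing rule $\sigma$ and a level policy $\pi$ following it such that*
$$N(\sigma)\le N^\pi\le4N^*+3\Lambda\le7N^*.$$

**Proof.** See Appendix A. $\square$

## 5 Index policy for the case of independent tasks

From now on, the task sizes within each class are independent. Let $\mu_i=E[S_i]$ and $\mu=\sum_i\mu_i$. For ages $a$ with $P\{S_i>a\}>0$, let
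$$m_i(a)=E[S_i-a\mid S_i>a]$$
be the mean residual life. It is right-continuous. Put $\gamma_i(r)=\inf\{a:m_i(a)\ge r\}$, where $\inf\emptyset=\infty$.

If task $i$ has attained service $a_i$, let $Y_i=m_i(a_i)$ when it is unfinished and $Y_i=0$ otherwise. Let $Y=\sum_iY_i$, and write $Y(a)$ for its value after the job has received $a$ units of service.

At any stopping time $\tau$ of any rule, the remaining sizes $S_i-a_i$ are conditionally independent given $\mathcal F_\tau$, with means $Y_i$. Indeed, nothing observed up to $\tau$ changes when the size of an unfinished task is replaced by another value above $a_i$. The observations therefore only condition these sizes to exceed the $a_i$. In particular, $E[S-\tau\mid\mathcal F_\tau]=Y(\tau)$.

**Definition 1.** For a sequencing rule $\sigma$, the policy $\mathrm M(\sigma)$ follows $\sigma$. It ranks a job by the largest number $2^j$, $j\in\mathbb Z$, that $Y$ has reached or exceeded so far. It serves the job of smallest rank, breaking ties in order of arrival.

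**Definition 2.** The *parking rule* $\sigma^\circ$ serves a job as follows.

1. Draw an integer $I$ with $P\{I=i\}=2^{-|i|}/3$, and set $U=2^I\mu$.
2. Given $U$, draw independent thresholds $H_1,\dots,H_n$. With probability $1/2$, let $H_i=\infty$. Otherwise, let $H_i$ be $U$ divided by a uniform variable on $(0,1)$.
3. Go through the tasks in numerical order, skipping those that are not available. Serve task $i$ until it finishes or $Y_i\ge H_i$. In the latter case the task is *parked*.
4. Finish all remaining tasks in numerical order.

Thus each task is served in at most two stretches of the service of its job. Neither definition involves $\lambda$ or the other job classes.

For a given class and rule $\sigma$, let $T_r$ be the first time at which $Y\ge r$, or $S$ if there is none. Define
$$Q_\sigma(r)=E[S-T_r],\qquad q_\sigma(r)=P\{T_r<S\}.$$
By right-continuity, $Y(T_r)\ge r$ on $\{T_r<S\}$. Hence
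$$r\,q_\sigma(r)\le Q_\sigma(r)\le\mu.\tag{15}$$

The quantity $Q_\sigma(r)$ is the work that remains when $\sigma$ finds the job to be large. The next lemma shows that it is enough to find nearly as much such work as any other rule, on all scales at once.

**Lemma 6.** *Let $\sigma$ be a sequencing rule and $A,C\ge1$. Suppose that, for every class, every $r>\mu$ and every stopping time $\tau$ of every sequencing rule,*
$$E[Y(\tau);Y(\tau)\ge Cr]\le A\,Q_\sigma(r)+(A-1)(1-\rho)\mu.\tag{16}$$
*Then $N^{\mathrm M(\sigma)}\le16AC\,N^*+(8A+1)\Lambda$.*

**Proof.** Inequality (16) also holds for $r\le\mu$, since then $Q_\sigma(r)=\mu$. Let $r_0$ be a power of two that is at most the mean of every class, and put $r_j=2^jr_0$. Then $\mathrm M(\sigma)$ is the level policy with $\tau_j=T_{r_j}$. Let $y_j=\min\{1,A\delta_j\}$.

*Lower bound.* Take any stopping time $\tau$ of any rule. Averaging (16) over the classes gives
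$$1-\rho+\lambda E[Y(\tau);Y(\tau)\ge Cr_j]\le A\delta_j.$$
By (5), it follows that $\lambda E[Y(\tau);Y(\tau)<Cr_j]\ge(\delta(\tau)-y_j)^+$. Summing a geometric series gives
$$\sum_j\frac{Y\,1\{Y<Cr_j\}}{2Cr_j}\le1\{Y>0\}.$$
So (11) holds for every rule, with $c_j=1/(2Cr_j)$. Lemma 3 with $\varepsilon\to0$ yields
$$\sum_{j\ge1}\frac{b(y_j)}{r_j}\le4C\,N^*.\tag{17}$$

*Upper bound.* By (15), $\nu_{j-1}/\delta_{j-1}\le2/r_j$. Also $\ell_j\le\lambda E[\tau_j(S-\tau_j)]/r_j$, because $Y(\tau_j)\ge r_j$ on $\{\tau_j<S\}$. Therefore (6) gives
$$N^{\mathrm M(\sigma)}\le\Lambda+\sum_{j\ge1}\frac2{r_j\delta_j}\,\lambda E\int_0^{\tau_j}(S-a)\,da.$$
Split the $j$th integrand with the weights $e^{-\theta(y_j)a}$ and $1-e^{-\theta(y_j)a}$. By (8) and (17), the first parts contribute at most
$$\sum_j\frac{2g(y_j)}{r_j\delta_j}\le4A\sum_j\frac{b(y_j)}{r_j}\le16AC\,N^*.$$

In the second parts we may replace $S-a$ by its conditional mean $Y(a)$. Let $D(a)=1-\rho+\lambda E[(S-a)^+]$. By (7),
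$$\big(1-e^{-\theta(y_j)a}\big)D(a)\le d(\theta(y_j))\le2A\delta_j.$$
For $a<\tau_j$ we have $Y(a)<r_j$, so $\sum_j1\{a<\tau_j\}Y(a)/r_j\le2$. The second parts thus contribute at most
$$8A\int_0^\infty\frac{\lambda P\{S>a\}}{D(a)}\,da=8A\log\frac{D(0)}{D(\infty)}=8A\Lambda.\qquad\square$$

In the next two lemmas we fix a class and a number $r>\mu$, and we put $x=r/\mu>1$.

**Lemma 7.** *Evaluate the $Y_i$ at any stopping time of any rule. For $k\ge1$, let*
$$L=\sum_iY_i1\{Y_i\ge r\},\qquad Z=Y-L,\qquad Z^{(k)}=\sum_iY_i1\{Y_i\le r/k\}.$$

(i) *For every rule $\sigma$, we have $E[L]\le Q_\sigma(r)$ and $E[ZL]\le r\,Q_\sigma(r)$.*

(ii) *For every $z\ge1$, we have $P\{Z^{(k)}\ge zr\}\le(e/(zx))^{zk}$.*

**Proof.** (i) Let $R_i=(S_i-\gamma_i(r))^+$. Under $\sigma$, task $i$ cannot be served beyond age $\gamma_i(r)$ before time $T_r$. Hence $Q_\sigma(r)\ge\sum_iE[R_i]$.

At the given stopping time, $Y_i\ge r$ implies $S_i-a_i\le R_i$. By the conditional independence of the remaining sizes, for $l\ne i$,
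$$E[Y_i;Y_i\ge r]\le E[R_i],\qquad E[Y_lY_i;Y_i\ge r]\le E[S_lR_i]=\mu_lE[R_i].$$
Sum these inequalities and use $\mu<r$.

(ii) By convexity, $(zx)^h\le1+zxh$ for $h\in[0,1]$. Using conditional independence again,
$$E\big[(zx)^{kZ^{(k)}/r}\big]\le E\prod_i\Big(1+\frac{zxk}rY_i\Big)\le E\prod_i\Big(1+\frac{zxk}rS_i\Big)\le e^{zk}.$$
Markov's inequality completes the proof. $\square$

Part (i) says that every rule detects a single long task. Part (ii) controls the short tasks. It remains to handle many tasks of intermediate length that are available at the same time. Such tasks form an *antichain*, a set of pairwise incomparable tasks.

Let $M_i=\sup_{a<S_i}m_i(a)$. These variables are independent and do not depend on the rule. For $u>0$, define
$$X_i=\min\{M_i,r\}\,1\{M_i>2u\},\qquad X^*=\max_{B\text{ antichain}}\ \sum_{i\in B}X_i,\qquad p=P\{X^*\ge2r\}.$$

**Lemma 8.** *Let $u$ be a possible value of $U$ such that $k=r/(2u)\ge1$. Then*

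(i) *$P\{X^*\ge(3l-1)r\}\le p^l$ for $l=1,2,\dots$;*

(ii) *$p\le(1536x)^k\,q_{\sigma^\circ}(r)$.*

**Proof.** (i) We use the first-passage argument of Hoffmann-Jørgensen [11]. Give task $i$ weight $X_i\le r$. Let $J$ be the first index such that $\{1,\dots,J\}$ contains an antichain of weight at least $2r$. Every antichain in this set has weight less than $3r$.

If $X^*\ge3r+h$ with $h>0$, then $J$ exists and $\{J+1,\dots,n\}$ contains an antichain of weight at least $h$. By independence,
$$P\{X^*\ge3r+h\}\le p\,P\{X^*\ge h\}.$$
The claim follows by induction.

(ii) List the antichains in order of nondecreasing cardinality. Let $\mathcal E_B$ be the event that $B$ is the first one of weight at least $2r$. These events partition $\{X^*\ge2r\}$. On $\mathcal E_B$, no proper subset of $B$ has weight at least $2r$. Therefore $X_i\ge2u$ for all $i\in B$, and $\sum_{i\in B}X_i<3r$.

Fix task sizes in $\mathcal E_B$ and condition on $U=u$. Consider the event that

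- $X_i/2\le H_i<X_i$ for every $i\in B$, and
- $H_i=\infty$ for every $i\notin B$ with $M_i>u$.

All thresholds exceed $u$, so on this event no task outside $B$ is parked. Since $B$ is an antichain, all predecessors of its tasks are finished in step 3. Each $i\in B$ is then parked with $Y_i\ge X_i/2$, because $H_i<M_i$. Hence $Y\ge r$ at the end of step 3.

For $i\in B$, the required condition has probability $u/(2X_i)$. This is at least $4^{-X_i/(2u)}$, since $4h\le4^h$ for $h\ge1$. The event above therefore has probability at least
$$4^{-3k}\prod_{i\notin B}2^{-1\{M_i>u\}}.$$

Given $(M_i)_{i\in B}$, both this product and the indicator of $\mathcal E_B$ are nonincreasing in $(M_i)_{i\notin B}$. Nonincreasing functions of independent variables are nonnegatively correlated [7]. Moreover,
$$P\{M_i>u\}\le P\{S_i>\gamma_i(u)\}\le\mu_i/u,$$
and $1-h/2\ge2^{-h}$ for $h\in[0,1]$. Since $\mu/u\le2k$, it follows that
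$$E\Big[1_{\mathcal E_B}\prod_{i\notin B}2^{-1\{M_i>u\}}\Big]\ge P(\mathcal E_B)\,2^{-\mu/u}\ge P(\mathcal E_B)\,4^{-k}.$$

Summing over $B$ gives $q_{\sigma^\circ}(r)\ge P\{U=u\}\,256^{-k}p$. Finally, $u/\mu=x/(2k)$, so
$$P\{U=u\}\ge\frac1{6kx}\ge(6x)^{-k}.\qquad\square$$

**Theorem 2.** *For independent task sizes, arbitrary precedence constraints and any $\rho<1$,*
$$N^{\mathrm M(\sigma^\circ)}\le720N^*+11\Lambda\le731N^*.$$

**Proof.** See Appendix B. $\square$

## 6 Special cases

The task sizes are still assumed to be independent.

### 6.1 Sequential service

Call a policy *sequential* if no job ever has two tasks that are started and unfinished. Such a policy may preempt between jobs, and it may use the whole queue to choose the next task. Let $N^{\rm seq}$ be the infimum of $N^\pi$ over these policies.

**Theorem 3.** *The supremum of $N^{\rm seq}/N^*$ over all systems with independent task sizes and load $\rho$ is $\Theta(\Lambda/\log\Lambda)$ as $\rho\to1$. The upper bound holds for $N^{\mathrm M(\sigma)}/N^*$ with every sequencing rule $\sigma$, including every fixed order of the tasks.*

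**Proof.** See Appendix C. $\square$

### 6.2 Bounded mean residual lives

Suppose that $\bar m_i=\sup_am_i(a)$ is finite for every task. This covers bounded distributions, phase-type distributions and distributions with increasing hazard rate. Define
$$m^*=\max\Big(\sum_{i\text{ available}}\bar m_i+\sum_{i\text{ unfinished, not available}}\mu_i\Big),$$
where the maximum is over all classes and all feasible sets of finished tasks.

**Theorem 4.** *Fix the classes and their probabilities. If the task sizes are independent and have bounded mean residual lives, then, as $\rho\to1$,*
$$N(\sigma^\circ)\sim N^*\sim\frac{\lambda E[S^2]}{2(1-\rho)\,m^*}.$$

**Proof.** See Appendix C. $\square$

## 7 Conclusions

For the mean delay in the M/G/1 queue, letting the choice of task depend on the state of the queue gains at most a factor of $7$. Up to this factor, multitask jobs can be treated as multistage jobs. With independent task sizes, one explicit policy is within a universal factor of the optimum at all loads, whereas sequential service is not.

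Several questions remain open. We do not know the best constant in Theorem 1, and we have proved no lower bound on it greater than $1$. We have no efficient way to find the rule of Theorem 1 for dependent task sizes. Finally, our proofs cover equal holding costs only, so the weighted objective of [1] remains to be treated.

## A Proof of Theorem 1

Fix $\varepsilon>0$, and let $\sigma$ be the rule of Lemma 3. Let $\pi$ be the level policy defined by the stopping times of Lemma 4 for this rule. By Lemmas 3 and 4(iii),
$$\sum_jc_jb(\delta_j)\le(2+\varepsilon)N^*.\tag{18}$$

Taking $y=1$ in (14) gives $v_1\le2r_1$. The term containing $v_1$ in (6) is therefore at most $2\lambda r_1/(1-\rho)$. Applying Lemma 4(ii) to the other terms, we get
$$N^\pi\le\Lambda+\frac{2\lambda r_1}{1-\rho}+\beta\sum_{j\ge1}\int_{\delta_j}^{\delta_{j-1}}\Big(\frac{v_j}{r_j}+\ell_j\Big)\frac{dy}{y^2}.$$

Use (14) at each $y$. The sum is at most
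$$\sum_{j\ge1}\frac1{r_j}\int_{\delta_j}^{\delta_{j-1}}\frac{g(y)}{y^2}\,dy+\int_{1-\rho}^1\frac{2y-1+\rho}{y^2}\,dy.$$
The last integral equals $2\Lambda-\rho$. Since $1/r_j=\sum_{i\ge j}c_i$, the first part equals
$$\sum_{i\ge1}c_i\int_{\delta_i}^1\frac{g(y)}{y^2}\,dy\le\sum_{i\ge1}c_i\frac{g(\delta_i)}{\delta_i}\le2\sum_{i\ge1}c_ib(\delta_i).$$
Here we used the monotonicity of $g$ and (8). By (18),
$$N^\pi\le\Lambda+\frac{2\lambda r_1}{1-\rho}+\beta\big((4+2\varepsilon)N^*+2\Lambda-\rho\big).$$

As $\varepsilon\to0$, $r_1\to0$ and $\beta\to1$, the right-hand side tends to $4N^*+3\Lambda-\rho$. It is thus below $4N^*+3\Lambda$ for suitable parameters. The last inequality of the theorem follows from (4). $\square$

## B Proof of Theorem 2

By Lemma 6 and (4), it suffices to verify (16) for $\sigma^\circ$ with $A=5/4$ and $C=36$. Fix a class, a number $r>\mu$ and a stopping time of some rule. Use the notation of Lemma 7, and put
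$$Q=Q_{\sigma^\circ}(r),\qquad q=q_{\sigma^\circ}(r),\qquad\alpha=\Big(\frac e{17x}\Big)^{17}.$$
By (15), $q<1$. We first show that
$$P\{Z\ge(30+4l)r\}\le2\cdot6^{-4-l}q,\qquad l=0,1,\dots\tag{19}$$

Since $17/e>6$, Lemma 7(ii) gives, for every $k\ge1$,
$$P\{Z^{(k)}\ge(21+l)r\}\le6^{-4-l}\alpha^k.\tag{20}$$

Call $k$ *admissible* if $u=r/(2k)$ is a possible value of $U$. The admissible numbers form a two-sided geometric sequence with ratio $2$. For an admissible $k\ge1$, we have
$$Z\le Z^{(k)}+X^*+r.$$
To see this, consider the tasks with $2u<Y_i<r$. Those that are available form an antichain and satisfy $Y_i\le X_i$. The others have never been served, so they contribute at most $\mu<r$.

By (20) and Lemma 8(i), it follows that
$$P\{Z\ge(30+4l)r\}\le6^{-4-l}\alpha^k+p^{3+l}.\tag{21}$$
Also, $\alpha^{-1/4}\ge6^{17/4}x\ge1536x$, so Lemma 8(ii) gives
$$p\le\alpha^{-k/4}q.\tag{22}$$

If $q=0$, then $p=0$ for every admissible $k\ge1$, and (19) follows from (21) as $k\to\infty$. If $q>0$, let $k$ be the smallest admissible number with $\alpha^k\le q$. Then $q<\alpha^{k/2}$. There are two cases.

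$1^\circ$ Suppose that $k<1$. Then $\alpha\le q$. Since $Z\le Z^{(1)}$, inequality (20) with $k=1$ gives (19).

$2^\circ$ Suppose that $k\ge1$. By (22) and $q<\alpha^{k/2}$, we have $p^2\le q$ and $p\le\alpha^{k/4}\le6^{-4}$. Hence $p^{3+l}\le6^{-4-l}q$, and (21) gives (19).

By (19) and (15),
$$E[Z;Z\ge30r]\le2rq\sum_{l\ge0}(34+4l)\,6^{-4-l}\le\frac{84}{1296}\,rq\le\frac Q{12}.$$
If $Y\ge36r$, then $L\ge6r$ or $Z\ge30r$. Lemma 7(i) now gives
$$E[Y;Y\ge36r]\le E[L]+\frac{E[ZL]}{6r}+E[Z;Z\ge30r]\le\Big(1+\frac16+\frac1{12}\Big)Q=\frac54Q.\qquad\square$$

## C Proofs of Theorems 3 and 4

We begin with two bounds for systems with $E[S^2]<\infty$. Let $v=\lambda E[S^2]/2$, and let $\bar W=v/(1-\rho)$ be the stationary mean workload.

Suppose that a policy $\pi$ always keeps $Y\le h$ for every job. Then so does the rule of Lemma 2, and $\lambda E[S-\tau(s)]\le h\,\nu(\tau(s))$. Letting $t\to\infty$ and then $s_0\to\infty$ in (9) and (10), we obtain
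$$N^\pi\ge\bar W/h.\tag{23}$$

Suppose instead that some rule reaches $Y\ge h$ with probability $\eta>0$. Use two levels, with $\tau_1=T_h$ and $\tau_2=S$. Then $\delta_1\ge h\nu_1=h\lambda\eta$, $v_1\le v$ and $\ell_1\le\rho$. Lemma 1 shows that this level policy $\pi'$ satisfies
$$N^{\pi'}\le\Lambda+\frac{v+E[S]}{\eta h}+\frac{\bar W}h.\tag{24}$$

**Proof of Theorem 3.** For the upper bound, let $\sigma$ be any rule, let $C\ge1$ be an integer, and let $r>\mu$. Either $L\ge r$ or $Y=Z$. Hence Lemma 7, with $k=1$ in part (ii), gives
$$E[Y;Y\ge Cr]\le E[L]+\frac{E[ZL]}r+E[Z;Z\ge Cr]\le2Q_\sigma(r)+\mu\sum_{z=C}^\infty(z+1)\Big(\frac ez\Big)^z.$$
The last sum is at most $1-\rho$ for some $C=O(\Lambda/\log\Lambda)$ that depends only on $\rho$. Then (16) holds with $A=2$. Lemma 6 and (4) give $N^{\mathrm M(\sigma)}\le(32C+17)N^*$.

For the lower bound, let $n$ be the largest integer with $n^{2n}\le1/(1-\rho)$. Then $n\sim\Lambda/(2\log\Lambda)$, and we may assume $n\ge2$. Take one class with $n$ tasks and no precedence constraints. Each task has size $1+1/n$ with probability $1/n$, and size $1/n$ otherwise. Thus $E[S]=2$ and $4\le E[S^2]\le5$, so $\bar W\ge\rho/(1-\rho)$.

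Under a sequential policy, the task in progress contributes at most $1$ to $Y$, and the unstarted tasks contribute at most $2$. By (23), $N^{\rm seq}\ge\bar W/3$.

Now consider a rule that first gives each task $1/n$ units of service. It reaches $Y=n$ with probability $n^{-n}\ge\sqrt{1-\rho}$. By (24), $N^*\le(1+o(1))\bar W/n$. Therefore $N^{\rm seq}/N^*\ge(1-o(1))\,n/3$. $\square$

**Proof of Theorem 4.** The second moments are finite, since
$$\tfrac12E[S_i^2]=\int_0^\infty P\{S_i>a\}\,m_i(a)\,da\le\bar m_i\mu_i.$$
Every policy keeps $Y\le m^*$, so $N^*\ge\bar W/m^*$ by (23).

Fix $0<h<m^*$, and take a class and a finished set that attain $m^*$. With positive probability, a job has this class and the parking rule draws:

- a value of $U$ below all the $\bar m_i$;
- infinite thresholds for the tasks in the finished set;
- thresholds just below $\bar m_i$ for the tasks that are then available.

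With positive probability, all of the latter tasks are then parked, and $Y\ge h$ at the end of step 3. So (24) applies to $\sigma^\circ$ with some $\eta>0$ that does not depend on $\rho$. It gives $N(\sigma^\circ)\le(1+o(1))\bar W/h$. Letting $h\uparrow m^*$ completes the proof. $\square$

## References

[1] S. Aalto, Characterization of the Gittins index for sequential multistage jobs, arXiv preprint, March 2021.

[2] S. Aalto and Z. Scully, On the Gittins index for multistage jobs, Queueing Systems 102, 353–371, 2022.

[3] N. Bansal, B. Kamphorst, and B. Zwart, Achievable performance of blind policies in heavy traffic, Mathematics of Operations Research 43, 949–964, 2018.

[4] J. Bertoin, Lévy Processes, Cambridge University Press, 1996.

[5] S. Chawla, D. Christou, and T. Dang, Commitment gap via correlation gap, arXiv:2508.20246, 2025.

[6] S. Chawla, D. Christou, A. Harlev, and Z. Scully, Combinatorial selection with costly information, arXiv:2412.03860, 2024.

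[7] J.D. Esary, F. Proschan, and D.W. Walkup, Association of random variables, with applications, Annals of Mathematical Statistics 38, 1466–1474, 1967.

[8] N. Garg, A. Gupta, A. Kumar, and S. Singla, Non-clairvoyant precedence constrained scheduling, Proceedings of ICALP, 2019.

[9] J. Gittins, K. Glazebrook, and R. Weber, Multi-armed Bandit Allocation Indices, second edition, Wiley, 2011.

[10] S. Guha and K. Munagala, Approximation algorithms for budgeted learning problems, Proceedings of STOC, 2007.

[11] J. Hoffmann-Jørgensen, Sums of independent Banach space valued random variables, Studia Mathematica 52, 159–186, 1974.

[12] A.R. Karlin, M.S. Manasse, L.A. McGeoch, and S. Owicki, Competitive randomized algorithms for nonuniform problems, Algorithmica 11, 542–571, 1994.

[13] G. Last and M. Penrose, Lectures on the Poisson Process, Cambridge University Press, 2017.

[14] C. Liu, T. Lykouris, J. Shen, and A. Wierman, Sparse Predict and Demote: Optimal scheduling with minimal size advice, arXiv:2611.10293, 2026.

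[15] Z. Scully, G. Blelloch, M. Harchol-Balter, and A. Scheller-Wolf, Optimally scheduling jobs with multiple tasks, ACM SIGMETRICS Performance Evaluation Review 45(2), 36–38, 2017.

[16] Z. Scully, I. Grosof, and M. Harchol-Balter, The Gittins policy is nearly optimal in the M/G/k under extremely general conditions, Proceedings of the ACM on Measurement and Analysis of Computing Systems 4(3), 2020.

[17] Z. Scully and M. Harchol-Balter, The Gittins policy in the M/G/1 queue, arXiv:2111.10703, 2021.

[18] Z. Scully, M. Harchol-Balter, and A. Scheller-Wolf, Optimal scheduling and exact response time analysis for multistage jobs, arXiv:1805.06865, 2018.

[19] Z. Scully, M. Harchol-Balter, and A. Scheller-Wolf, Simple near-optimal scheduling for the M/G/1, Proceedings of the ACM on Measurement and Analysis of Computing Systems 4(1), article 11, 2020.

[20] P. Whittle, Multi-armed bandits and the Gittins index, Journal of the Royal Statistical Society B 42, 143–149, 1980.

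[21] A. Wierman, M. Harchol-Balter, and T. Osogami, Nearly insensitive bounds on SMART scheduling, Proceedings of ACM SIGMETRICS, 2005.
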